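# An exact test for global robust recovery of marginally unstable cascades, with predictive control barrier functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous discrete-time cascades in which a nonlinear subsystem drives a linear one with all eigenvalues on the unit circle, with inputs and disturbances in compact sets. We prove that some bounded set can be robustly reached from every state if and only if a family of games with scalar payoffs can be won. If the nonlinear subsystem has a compact state space, this test yields a robust predictive control barrier function with a fixed horizon and a global domain, without an invariant tube. If, in addition, the long-run values of the games do not depend on the initial state of that subsystem, we determine the leading term of the optimal worst-case recovery time and attain it up to a factor $1+\epsilon$ and an additive constant. Without internal dynamics, a case which includes linear plants with unmatched disturbances, the test is an explicit inequality and the trade-off between recovery time and input cost is attained asymptotically. For a space rendezvous model, the exact disturbance tolerance follows in closed form.

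## 1 Introduction

A safety mechanism should keep a system inside its constraints, and it should also bring the system back after a violation. Predictive control barrier functions (PCBFs) [1] do both by using the value of a slack minimisation problem as a Lyapunov function for a safe set. Didier and Zeilinger [2] make this construction robust by means of a robust positively invariant (RPI) tube, and they optimise a primary objective subject to a tunable barrier decrease.

These guarantees hold on a compact domain and presuppose a successful tube design. This leaves three questions open. If the design fails, is recovery impossible, or is the method conservative? Can one horizon serve all initial states? How close to optimal can the recovery time and the primary cost be?

The two applications in [2], a spacecraft and a car, share a structure which makes these questions tractable. The coordinates that can be far from the target evolve linearly with eigenvalues on the unit circle, and they do not act back on the rest of the plant. We address the three questions for such cascades.

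*Contributions.* First, we give a necessary and sufficient condition for some bounded set to be robustly reachable from every state (Theorem 1). It needs no convexity, smoothness or matching condition, and the disturbance need not be small. For $x_{k+1}=Ax_k+g(u_k,w_k)$ with any matrix $A$, the condition is that $A$ has no eigenvalue outside the closed unit disc and that

$$\lim_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\min_{u\in\mathcal U}\max_{w\in\mathcal W}p^\top A^kg(u,w)<0\tag{1}$$

for every nonzero real $p$ in the span of the left eigenvectors with eigenvalues of modulus one (Corollary 1).

Second, if the nonlinear subsystem has a compact state space, the condition produces a global robust PCBF of fixed horizon (Theorem 2). Its safe set may be large. However, any prescribed local barrier function whose domain is robustly reachable from every state then extends to a global one with the same safe set (Theorem 3).

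Third, if long-run game values are also independent of the initial internal state, the sets recoverable in $t$ steps have a convex limit shape after rescaling. A PCBF whose terminal function is defined by a polynomial is then time-optimal up to a factor $1+\epsilon$ and an additive constant (Theorem 4). Without internal dynamics, this extends to the trade-off between time and input cost (Theorem 5). The optimality statements are asymptotic, and we do not estimate the additive constants, the horizon or the polynomial degree.

*Related work.* Without disturbances, a stabilisable linear system can be globally stabilised with bounded inputs exactly when it has no exponentially unstable mode [3,4]. Saturation and forwarding designs give sufficient conditions for feedforward systems [5,6]. For linear plants, [7] gives sufficient conditions for rejecting sustained disturbances that are restricted in direction, size or frequency content. Spectral obstructions to robust invariance are derived in [8,9]. For $A=I$, an exact condition is known for additive disturbances [10], and half-space tests go back to Blackwell [11], with a Markovian extension in [12]. We are not aware of an earlier exact condition that covers resonance and Jordan blocks, even for linear plants.

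Our terminal function is Korobov's controllability function [13]. Limit shapes of undisturbed reachable sets are due to Ovseevich [14], and asymptotically time-optimal feedback for undisturbed oscillators is constructed in [15]. Theorem 4 provides counterparts for games with nonlinear actuation and Jordan blocks. The predictive correction of the terminal function follows the ideas of finite-step Lyapunov functions [16] and perturbed test functions [17].

*Notation.* The norm $\|\cdot\|$ is Euclidean, $\mathbb B$ is its closed unit ball, and $[s]_+:=\max\{s,0\}$. Sums of sets are Minkowski sums. The letter $C$ denotes constants that are independent of the state and of time and may change between occurrences.

## 2 Preliminaries and Problem Statement

We consider the cascade

$$x_{k+1}=Ax_k+g(q_k,u_k,w_k),\qquad q_{k+1}=F(q_k,u_k,w_k),\tag{2}$$

with state $z_k=(x_k,q_k)\in\mathcal Z:=\mathbb R^n\times\mathcal Q$, $n\ge1$, input $u_k\in\mathcal U$ and disturbance $w_k\in\mathcal W$. We abbreviate (2) by $z^+=f(z,u,w)$ and write $g_k:=g(q_k,u_k,w_k)$.

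**Assumption 1.** All eigenvalues of $A$ have modulus one. The sets $\mathcal U,\mathcal W,\mathcal Q$ are non-empty subsets of Euclidean spaces, with $\mathcal U,\mathcal W$ compact and $\mathcal Q$ closed. The maps $g$ and $F:\mathcal Q\times\mathcal U\times\mathcal W\to\mathcal Q$ are continuous.

We call (2) *static* if $\mathcal Q$ is a single point, as for the rendezvous model. In a lane changing model with saturated steering angle, $x$ is the lateral position and $q$ collects heading, speed and steering angle.

**Definition 1 (Recoverability).** For a given initial state, a *strategy* assigns an input $u_k\in\mathcal U$ to each history $(w_0,\dots,w_{k-1})$. It *forces* a set $\mathcal C$ if, for every disturbance sequence, $z_k\in\mathcal C$ for some $k\ge0$. The system is *recoverable* if there is a bounded set that can be forced from every state. We denote by $T_{\mathcal C}(z)$ the least $t$ such that $\mathcal C$ can be forced from $z$ within $t$ steps, with $T_{\mathcal C}(z)=\infty$ if there is none.

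Recoverability asks for neither invariance nor stability. These are certified by barrier functions. For a continuous $h$, define the continuous function

$$\mathcal Th(z):=\min_{u\in\mathcal U}\max_{w\in\mathcal W}h(f(z,u,w)).$$

**Definition 2 (Robust control barrier function).** A continuous $h:\mathcal Z\to[0,\infty)$ is a *robust CBF* with safe set $\mathcal S=\{h=0\}\neq\emptyset$ and domain $\mathcal D=\{h\le\gamma\}$, $\gamma>0$, if $\mathcal D$ is compact, $\mathcal Th=0$ on $\mathcal S$, and $\mathcal Th<h$ on $\mathcal D\setminus\mathcal S$. It is *global* if this holds for every $\gamma>0$.

Suppose that the inputs ensure $h(z_{k+1})\le h(z_k)-\Delta(z_k)$, where $\Delta\ge0$ is continuous and positive outside $\mathcal S$. Then sublevel sets are invariant, and each compact set $\{\epsilon\le h\le\gamma\}$ is left in bounded time. Hence $\mathcal S$ is robustly asymptotically stable. In particular, a global robust CBF implies recoverability.

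**Lemma 1.** *Consider any continuous system on a closed subset of a Euclidean space, with compact $\mathcal U$ and $\mathcal W$. If $\mathcal O$ is relatively open, then so is each $\mathcal O_t:=\{T_{\mathcal O}\le t\}$. Every compact set of states from which $\mathcal O$ can be forced lies in some $\mathcal O_t$.*

*Proof.* We have $\mathcal O_{t+1}=\mathcal O\cup\{z\mid\exists u:\ f(z,u,\mathcal W)\subset\mathcal O_t\}$. This set is open by induction and compactness of $\mathcal W$.

Let $z\notin\mathcal O_\infty:=\bigcup_t\mathcal O_t$. For every $u$, some $w$ gives $f(z,u,w)\notin\mathcal O_\infty$, since otherwise the compact set $f(z,u,\mathcal W)$ would lie in one $\mathcal O_t$. The disturbance can therefore avoid $\mathcal O$ forever. Thus the increasing open sets $\mathcal O_t$ cover all states from which $\mathcal O$ can be forced. ∎

## 3 Preliminaries on Homogeneous Terminal Functions

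In this section, we construct functions that measure the distance from the origin in units of time. Every real Jordan block of $A$ is similar to $e^E\otimes\Omega$, where $E$ is a lower shift matrix and $\Omega$ is $\pm1$ or a planar rotation. We use coordinates in which $A$ is block diagonal with such blocks, and define blockwise

$$S=I\otimes\Omega,\quad M=E\otimes I,\quad\Lambda=\operatorname{diag}(1,2,\dots)\otimes I,\quad\Pi=\operatorname{diag}(1,0,\dots,0)\otimes I.$$

Then $A=Se^M$, and the orthogonal matrix $S$ commutes with $M$, $M^\top$, $\Lambda$ and $\Pi$. The dilations $D_t:=t^\Lambda$ satisfy $D_t^{-1}MD_t=M/t$. Hence, for $k\in\mathbb Z$ and $t\ge1$,

$$D_t^{-1}A^k=S^ke^{(k/t)M}D_t^{-1},\qquad D_t^{-1}=\Pi/t+O(t^{-2}),\qquad\|D_t^{-1}\|=1/t.\tag{3}$$

The space $\mathcal P:=\operatorname{range}\Pi=\ker M^\top$ consists of the real vectors in the span of the left eigenvectors of $A$. For $p\in\mathcal P$,

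$$y_k(p):=(S^kp)^\top x_k-p^\top x_0=\sum_{i=0}^{k-1}(S^{i+1}p)^\top g_i,\tag{4}$$

which does not depend on $x_0$.

We call $(\xi,p)$ a *normal pair* of a compact convex set $\mathcal K$ if $p\ne0$ and $\xi$ maximises $p^\top\xi$ over $\mathcal K$.

**Definition 3.** Let $H:\mathcal P\to\mathbb R$ be continuous and positively homogeneous of degree one. A compact convex set $\mathcal K$ with $0\in\operatorname{int}\mathcal K$ and $S\mathcal K=\mathcal K$ is *$H$-admissible* if all its normal pairs satisfy

$$p^\top\Lambda\xi>0,\qquad p^\top(M+\Lambda)\xi+H(\Pi p)<0.\tag{5}$$

It is *polynomial* if $\mathcal K=\{\psi\le1\}$ for a convex polynomial $\psi$ with $\psi(0)<1$.

**Lemma 2.** *(a) If $H(p)\le-\eta\|p\|$ on $\mathcal P$ for some $\eta>0$, then an $H$-admissible ellipsoid exists. (b) Every $H$-admissible set is contained in a polynomial $H$-admissible set.*

*Proof.* (a) Let $Y(s)=e^{-sM}\Pi e^{-sM^\top}$ and

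$$G=\int_0^{1/2}(1-2s)Y(s)\,ds,\qquad G_0=\int_0^{1/2}Y(s)\,ds.$$

Both matrices commute with $S$. They are positive definite, because $\Pi e^{-sM^\top}p\equiv0$ implies $p=0$. We have $MY+YM^\top=-Y'$ and $\Lambda Y+Y\Lambda=sY'+2Y$. Integration by parts gives

$$MG+GM^\top=\Pi-2G_0,\qquad\Lambda G+G\Lambda=G_0.$$

Take $\mathcal K=\{\xi\mid\xi^\top G^{-1}\xi\le\mu^2\}$ with $\mu=2\eta\sqrt{\lambda_{\min}(G)}$. Its normal pairs have $\xi=\mu Gp/\sqrt{p^\top Gp}$. Therefore

$$p^\top\Lambda\xi=\frac{\mu\,p^\top G_0p}{2\sqrt{p^\top Gp}}>0,\qquad p^\top(M+\Lambda)\xi=\mu\frac{\|\Pi p\|^2-p^\top G_0p}{2\sqrt{p^\top Gp}}<\eta\|\Pi p\|.$$

(b) Let $\mathcal K^\circ$ be the polar set of $\mathcal K$. Choose $\beta>0$ with $p^\top\xi\ge-\beta$ on $\mathcal K^\circ\times\mathcal K$, and let

$$\psi_d(\xi)=\frac1{\operatorname{vol}\mathcal K^\circ}\int_{\mathcal K^\circ}\Big(\frac{\beta+p^\top\xi}{\beta+1}\Big)^{2d}dp .$$

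These polynomials are convex, coercive and $S$-invariant, and $\psi_d(0)<1$. As $d\to\infty$, the function $\psi_d^{1/(2d)}$ increases to $\max_{p\in\mathcal K^\circ}|\beta+p^\top\xi|/(\beta+1)$, which is at most one exactly on $\mathcal K$. The compact sets $\{\psi_d\le1\}$ thus decrease to $\mathcal K$. If infinitely many of them had a normal pair with $\|p\|=1$ violating (5), a limit point would be a normal pair of $\mathcal K$ violating (5). ∎

Let $\mathcal K=\{\psi\le1\}$ be polynomial and $H$-admissible. For $x\ne0$, the first inequality in (5) shows that $t\mapsto\psi(D_t^{-1}x)$ has a negative derivative whenever it equals one. There is consequently a unique $\tau(x)>0$ with

$$\xi(x):=D_{\tau(x)}^{-1}x\in\partial\mathcal K,$$

and $\tau$ is smooth away from the origin. With $\tau(0):=0$, the *terminal function* $\tau$ is continuous and has the compact sublevel sets $D_t\mathcal K$. It satisfies $\tau(D_tx)=t\tau(x)$ and $\tau(Sx)=\tau(x)$.

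At $\xi=\xi(x)$, the vector $\nabla\tau(\xi)$ is an outer normal with $\nabla\tau(\xi)^\top\Lambda\xi=1$. Define the bounded functions

$$\hat p(x):=\Pi\nabla\tau(\xi),\qquad a(x):=1+\nabla\tau(\xi)^\top M\xi .$$

By (5) and compactness, there is $\delta>0$ such that

$$a(x)+\delta+H(\hat p(x))\le0.\tag{6}$$

We set $\hat p(0)=0$ and $a(0)=-\delta$.

**Lemma 3.** *Let $x^+=Ax+g$ with $g$ in a bounded set. As $t=\tau(x)\to\infty$, uniformly in $x$ and $g$,*

$$\tau(x^+)=\tau(x)+a(x)-1+(S\hat p(x))^\top g+O(1/t),$$
$$\hat p(x^+)=S\hat p(x)+O(1/t),\qquad a(x^+)=a(x)+O(1/t).$$

*Proof.* By (3),

$$D_t^{-1}x^+=S\big[\xi+(M\xi+S^\top\Pi g)/t+O(t^{-2})\big].$$

Since $\tau(x^+)=t\,\tau(S^\top D_t^{-1}x^+)$, a Taylor expansion near the compact set $\partial\mathcal K$ gives the first claim. It follows that $\xi(x^+)=D_{t/\tau(x^+)}D_t^{-1}x^+=S\xi+O(1/t)$. The other claims follow from $\nabla\tau(S\xi)=S\nabla\tau(\xi)$. ∎

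## 4 Global Robust Predictive Control Barrier Function

In this section, we characterise recoverability and turn the characterisation into a barrier function. It suffices that the controller can make some progress, however small, in each direction $p\in\mathcal P$ separately.

**Theorem 1.** *Let Assumption 1 hold. System (2) is recoverable if and only if there is a bounded, relatively open set $\mathcal Q_0\subset\mathcal Q$ with the following property. For every $p\in\mathcal P\setminus\{0\}$ and $q_0\in\mathcal Q$, some strategy ensures that, for every disturbance sequence,*

$$q_k\in\mathcal Q_0\quad\text{and}\quad y_k(p)<0\qquad\text{for some }k.\tag{7}$$

*If $\mathcal Q$ is compact, one may take $\mathcal Q_0=\mathcal Q$.*

*Proof.* We first show necessity. We then make the progress in (7) uniform and use it to decrease a terminal function.

*1) Necessity.* Let the bounded set $\mathcal C$ be forced from every state. Choose $R$ and $\mathcal Q_0$ such that $\mathcal C\subset\{\|x\|<R\}\times\mathcal Q_0$. For $\|p\|=1$, use a strategy that forces $\mathcal C$ from $(Rp,q_0)$. On arrival, (4) gives $y_k(p)\le\|x_k\|-R<0$.

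*2) Uniform rounds.* Assume (7). Apply Lemma 1 to the system

$$(p,q,y)^+=\big(Sp,\ F(q,u,w),\ y+(Sp)^\top g(q,u,w)\big)$$

and the open set $\mathcal O=\{q\in\mathcal Q_0,\ y<0\}$. The compact set $\{\|p\|=1,\ q\in\overline{\mathcal Q_0},\ y=0\}$ lies in some $\mathcal O_L$. As $\mathcal O_L$ is open, the same holds with $y=\eta L$ for some $\eta>0$. Thus, from any $q_0\in\overline{\mathcal Q_0}$ and for any $p\in\mathcal P$, the controller can complete a *round* of $k$ steps with

$$1\le k\le L,\qquad q_k\in\mathcal Q_0,\qquad y_k(p)\le-\eta L\|p\|.\tag{8}$$

For $p=0$, the strategy of any unit vector can be used.

*3) Sufficiency.* Let $\tau$ be the terminal function of the ellipsoid in Lemma 2 for $H=-\eta\|\cdot\|$. First steer $q$ into $\mathcal Q_0$ using (7). Then play rounds, each with $p=\hat p(x)$ evaluated at the state $x$ at which the round starts.

During a round, $q$ stays in a fixed compact set, so $g$ is bounded. Lemma 3, (8) and (6) give

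$$\tau(x_k)\le\tau(x)+k\big(a(x)-1-\eta\|\hat p(x)\|\big)+O(1/\tau(x))\le\tau(x)-\tfrac12$$

whenever $\tau(x)$ exceeds some constant $R$. The bounded set $\{\tau\le R\}\times\mathcal Q_0$ is therefore forced from every state. ∎

From now on, $\mathcal Q$ is compact. For $p\in\mathcal P$, define $v_0:=0$ and

$$v_j(p,q):=\min_{u\in\mathcal U}\max_{w\in\mathcal W}\big\{(Sp)^\top g(q,u,w)+v_{j-1}(Sp,F(q,u,w))\big\}.\tag{9}$$

The controller can ensure $y_j(p)\le v_j(p,q_0)$, and the disturbance can ensure $y_j(p)\ge v_j(p,q_0)$ against any strategy. The function $v_j$ is continuous. In $p$, it is positively homogeneous and Lipschitz with constant $j\max\|g\|$. Let

$$H_N(p):=\frac1N\max_{q\in\mathcal Q}v_N(p,q).$$

Given a polynomial $H_N$-admissible set and a level $\gamma\ge1$, the proposed PCBF is

$$h(z):=\Big[\tau(x)+\min_{1\le j\le N}m_j(z)-\gamma\Big]_+,\qquad m_j(z):=j(a(x)+\delta)+v_j(\hat p(x),q).\tag{10}$$

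Let $j$ be a minimiser in (10), and let $\hat p=\hat p(x)$. For an arbitrary primary objective $J_k$ and a parameter $c_\alpha\in[0,1)$ as in [2], the input is selected by

$$\begin{aligned}\min_{u\in\mathcal U}\ &J_k(z,u)\\ \text{s.t. }\ &\max_{w\in\mathcal W}\big\{(S\hat p)^\top g(q,u,w)+v_{j-1}(S\hat p,F(q,u,w))\big\}\le v_j(\hat p,q)+c_\alpha .\end{aligned}\tag{11}$$

> **Algorithm 1: Global robust PCBF.** At every time $k\ge0$:
> 1. Measure $z_k$ and obtain $J_k$.
> 2. Compute $\tau(x_k)$, $\hat p(x_k)$, $a(x_k)$ and a minimiser $j$ in (10).
> 3. Apply an optimal, or any feasible, solution of (11).

**Theorem 2.** *Let Assumption 1 hold with $\mathcal Q$ compact.*

*(a) System (2) is recoverable if and only if $H_N<0$ on $\mathcal P\setminus\{0\}$ for some $N$. In this case, an $H_N$-admissible ellipsoid exists.*

*(b) For every polynomial $H_N$-admissible set and all sufficiently large $\gamma$, the function (10) is a global robust CBF. Problem (11) is feasible at every state, and Algorithm 1 ensures*

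$$h(z_{k+1})\le[h(z_k)-(1-c_\alpha)]_+ .\tag{12}$$

*The safe set $\mathcal S=\{h=0\}$ is globally robustly asymptotically stable, and $T_{\mathcal S}(z)\le\lceil h(z)\rceil\le\tau(x)$.*

*(c) This time is optimal in order: for every bounded $\mathcal C$, there is $C$ with $\tau(x)\le C(1+T_{\mathcal C}(z))$ on $\mathcal Z$.*

*Proof.* *1) The test.* If $H_N<0$ on $\mathcal P\setminus\{0\}$, then (7) holds with $k=N$. Conversely, let (2) be recoverable and $\|p\|=1$. Play rounds (8) consecutively, using the direction $S^kp$ for a round that starts at time $k$. At least $N/L-1$ rounds are complete at time $N$. Hence

$$v_N(p,q)\le-\eta(N-L)+L\max\|g\|,$$

which is negative for large $N$. Lemma 2(a) provides the ellipsoid.

*2) Continuity.* Let $\hat h=\tau+\min_{1\le j\le N}m_j$. By (6), $m_N\le0=m_0$, so including $j=0$ does not change the minimum. It follows that $\tau-C\le\hat h\le\tau$. Thus $h$ has compact sublevel sets and vanishes near $x=0$. As $\hat h$ is continuous for $x\ne0$, the function $h$ is continuous.

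*3) Feasibility and decrease.* A minimiser in (9) is feasible for (11). Take any feasible $u$ and any $w$, and use the index $j-1$ at the successor state. Lemma 3 gives

$$\begin{aligned}\hat h(z^+)&\le\tau(x^+)+m_{j-1}(z^+)\\&=\tau(x)+a-1+(j-1)(a+\delta)+(S\hat p)^\top g+v_{j-1}(S\hat p,q^+)+O(1/\tau(x))\\&\le\hat h(z)-1-\delta+c_\alpha+O(1/\tau(x)).\end{aligned}$$

This proves (12) for $\tau(x)\ge R$, with $R$ independent of $\gamma$. Choose $\gamma$ to exceed $\tau(x^+)$ for all successors of states with $\tau(x)\le R$. These successors have $h=0$, so (12) holds everywhere. Taking $c_\alpha=0$ gives the CBF property and, as $\gamma\ge1$, the time bound.

*4) Lower bound.* Suppose that a trajectory has $z_k\in\mathcal C$ for some $k\le t$, where $t\ge1$. Since $x_0=A^{-k}x_k-\sum_{i<k}A^{-i-1}g_i$, (3) gives

$$\|D_t^{-1}x_0\|\le e^{\|M\|}\big(\|x_k\|+k\max\|g\|\big)/t\le C.\tag{13}$$

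Hence $\tau(x_0)=t\,\tau(D_t^{-1}x_0)\le Ct$. ∎

**Remark 1.** In the static case, the term $v_{j-1}$ cancels from (11), so neither $N$ nor $\gamma$ is needed online. For $g=Bu+w$, the constraint is the single linear inequality

$$(S\hat p)^\top Bu\le\min_{u'\in\mathcal U}(S\hat p)^\top Bu'+c_\alpha .$$

The test simplifies if the initial internal state has no lasting effect on the games (9).

**Assumption 2.** The set $\mathcal Q$ is compact, and $\max_qv_N(p,q)-\min_qv_N(p,q)=o(N)$ for every $p\in\mathcal P$.

Static systems satisfy this trivially. It also holds, for compact $\mathcal Q$, if any two internal trajectories with equal inputs and disturbances approach each other uniformly. Let $\Gamma$ be the closure of $\{S^k\mid k\ge0\}$, which is a compact group.

**Lemma 4.** *Under Assumptions 1 and 2, $v_N(p,q)/N$ converges to a Lipschitz, $\Gamma$-invariant function $H(p)$, uniformly for $q\in\mathcal Q$ and bounded $p$. System (2) is recoverable if and only if $H<0$ on $\mathcal P\setminus\{0\}$.*

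*Proof.* By (9),

$$\min_{q'}v_{N'}(S^Np,q')\le v_{N+N'}(p,q)-v_N(p,q)\le\max_{q'}v_{N'}(S^Np,q').\tag{14}$$

Hence $\bar v_N(p):=\max_{\Theta\in\Gamma,\,q}v_N(\Theta p,q)$ is subadditive in $N$, and $\bar v_N(p)/N\to H(p):=\inf_N\bar v_N(p)/N$.

For fixed $p$ and $k$, two applications of (14) and Assumption 2 give

$$v_N(p,q)\ge v_{N+k}(p,q)-O(1)\ge\max_{q'}v_N(S^kp,q')-o(N).$$

Finitely many points $S^kp$ are $\epsilon$-dense in $\Gamma p$. Therefore $\bar v_N(p)\ge v_N(p,q)\ge\bar v_N(p)-C\epsilon N-o(N)$, which proves convergence. The common Lipschitz constant of the functions $v_N/N$ makes it uniform. The last claim follows from Theorem 2(a), using $H\le\bar v_N/N$ in one direction and uniform convergence in the other. ∎

**Corollary 1.** *Let $x_{k+1}=Ax_k+g(u_k,w_k)$ with an arbitrary real matrix $A$, continuous $g$ and compact $\mathcal U,\mathcal W$. The following are equivalent.*

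*(i) The system is recoverable.*

*(ii) It has a global robust CBF.*

*(iii) The spectral radius of $A$ is at most one, and (1) holds for every nonzero real $p$ in the span of the left eigenvectors with eigenvalues of modulus one.*

*Proof.* Since $g$ is bounded, a mode with $|\lambda|>1$ diverges from large initial values, and all three statements fail. Otherwise, split $x$ into a part with eigenvalues of modulus one and a Schur stable part $x^s$.

In a suitable norm, $\|x^s_{k+1}\|\le\lambda\|x_k^s\|+C$ with $\lambda<1$. The function $h^s=[\|x^s\|-C/(1-\lambda)]_+$ then contracts by the factor $\lambda$ under all inputs.

For the other part, the sum in (1) equals $v_N(S^{-N}p)$, so the limit is $H(p)$. Lemma 4 gives (i)⇒(iii). Under (iii), Theorem 2 shows that $h+h^s$ is a global robust CBF, where $h=0$ if the first part is absent. Finally, (ii)⇒(i) was noted in Section 2. ∎

We now consider a prescribed safe set. Let $h_f$ be a robust CBF with safe set $\mathcal S_f$ and domain $\mathcal D_f=\{h_f\le\gamma_f\}$, designed locally for given state constraints. For $\mathcal S_f$ to be globally attractive, it must be possible to force $\mathcal D_f$ from every state. We show that this is also sufficient, with a fixed horizon.

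The condition implies recoverability, so a function $h$ as in Theorem 2 exists. Define

$$\chi:=\min\{1,[2h_f/\gamma_f-1]_+\},\qquad\Delta:=(1-\chi)(h_f-\mathcal Th_f)+\chi,$$
$$V_0:=\min\{h_f,\gamma_f\}+\chi\,(\alpha_f+h),\qquad V_{j+1}:=\min\{V_0,\ \Delta+\mathcal TV_j\}.$$

The continuous function $\Delta\ge0$ vanishes exactly on $\mathcal S_f$ and equals one outside $\mathcal D_f$.

**Theorem 3.** *Let Assumption 1 hold with $\mathcal Q$ compact, and suppose that $\mathcal D_f$ can be forced from every state. For sufficiently large $\alpha_f$ and $j$, the function $V_j$ is a global robust CBF with safe set $\mathcal S_f$, and*

$$\mathcal TV_j\le V_j-\Delta,\qquad V_j\le h+C.$$

*Any inputs with $\max_wV_j(f(z,u,w))\le V_j(z)-(1-c_\alpha)\Delta(z)$ render $\mathcal S_f$ globally robustly asymptotically stable. They spend at most $(h(z_0)+C)/(1-c_\alpha)$ steps outside $\mathcal D_f$.*

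*Proof.* The quantity $(\Delta+\mathcal TV_j)(z)$ is the least worst-case value of $\sum_{i<k}\Delta(z_i)+V_0(z_k)$ over strategies that stop at a time $1\le k\le j+1$. We show that it is at most $V_0(z)$, in three cases.

*1) $z\in\mathcal D_f$.* Use inputs that attain $\mathcal Th_f$, and stop at the first $k\ge1$ with $h_f(z_k)\le\gamma_f/2$. By compactness, $k\le k_1$ for a constant $k_1$. As $\chi$ does not increase along the way, the cost is at most $h_f(z)+k_1\chi(z)$. This is at most $V_0(z)$ if $\alpha_f\ge k_1$.

*2) $z\notin\mathcal D_f$ and $h(z)\le1$.* The open set $\{h_f<\gamma_f/2\}$ can be forced from every state. By Lemma 1, this takes at most $k_2$ steps from the compact set $\{h\le1\}$. The cost is at most $k_2\max\{1,\gamma_f\}+\gamma_f/2$, which is below $V_0(z)$ for large $\alpha_f$.

*3) $z\notin\mathcal D_f$ and $h(z)>1$.* One step of (12) with $c_\alpha=0$ costs at most $1+\gamma_f+\alpha_f+h(z)-1=V_0(z)$.

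Let $j\ge\max\{k_1,k_2\}$. Since $V_j\le V_{j-1}$, we obtain

$$V_j=\min\{V_0,\Delta+\mathcal TV_{j-1}\}\ge\Delta+\mathcal TV_j .$$

In particular, $\Delta\le V_j\le V_0\le h+C$, so the continuous function $V_j$ vanishes exactly on $\mathcal S_f$. As $A$ is invertible and $g$ is bounded, all states within $j$ steps of a distant state are distant. Hence $V_j$ inherits compact sublevel sets from $V_0$. Summing the decrease gives the last claim. ∎

## 5 Optimal Multiobjective Recovery

In this section, we sharpen the constant in Theorem 2(c) to $1+\epsilon$ and then include a primary cost. Let $H$ be the limit in Lemma 4. Let $\mathcal K^*$ be the closure of the union of all $H$-admissible sets, and define

$$\tau^*(x):=\inf\{t>0\mid x\in D_t\mathcal K^*\}.$$

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let (2) be recoverable.*

*(a) The set $\mathcal K^*$ is compact and convex. For every bounded, relatively open $\mathcal C$ that can be forced from every state,*

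$$T_{\mathcal C}(x,q)/\tau^*(x)\to1\quad\text{as }\|x\|\to\infty,\text{ uniformly in }q.$$

*(b) For every $\epsilon>0$, there are a horizon $N$ and a polynomial $H_N$-admissible set whose PCBF (10) has the following property. For every bounded $\mathcal C$, there is $C$ with*

$$h(z)\le(1+\epsilon)T_{\mathcal C}(z)+C\quad\text{for all }z\in\mathcal Z.$$

*Proof.* We construct a convex outer limit $\bar{\mathcal K}$ of the rescaled recoverable sets and show that it satisfies (5) with weak inequalities. We then perturb it to an admissible set and identify it with $\mathcal K^*$.

*1) The outer limit.* Fix a PCBF from Theorem 2, with terminal function $\tau_0$ and safe set $\mathcal S_0$. Let $\mathcal R_t=\{T_{\mathcal S_0}\le t\}$. By invariance of $\mathcal S_0$, from every $z_0\in\mathcal R_t$ there is a strategy which ensures $z_k\in\mathcal R_{t-k}$ for all $k\le t$. For $p\in\mathbb R^n$, define

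$$\sigma_t(p):=\sup\{p^\top\Theta D_t^{-1}x\mid(x,q)\in\mathcal R_t,\ \Theta\in\Gamma\},\qquad\sigma:=\limsup_{t\to\infty}\sigma_t .$$

By (13), the sublinear functions $\sigma_t$ have a common Lipschitz constant. Thus $\sigma$ is the support function of a compact, convex, $\Gamma$-invariant set $\bar{\mathcal K}$. Moreover, $\sigma_t\le\sigma+o(1)$ uniformly on the unit sphere, so that

$$D_t^{-1}x\in\bar{\mathcal K}+o(1)\mathbb B\quad\text{uniformly for }(x,q)\in\mathcal R_t.\tag{15}$$

*2) Strict growth.* Fix $c\in(0,1)$ and let $k=\lfloor ct\rfloor$. Take $(x,q)\in\mathcal R_k$ and an offset $e$ with $\|D_t^{-1}e\|\le\rho$. Apply the strategy for $(x,q)$ at the state $(x+e,q)$. As $g$ and $F$ do not depend on $x$, the linear state at time $k$ is $x_k+A^ke$, with $x_k$ bounded. By (3),

$$\|D_t^{-1}(x_k+A^ke)\|\le e^{\|M\|}\rho+O(1/t).$$

For small $\rho=\rho(c)>0$ and large $t$, this implies $\tau_0(x_k+A^ke)\le(1-c)t$. By Theorem 2(b), $(x+e,q)\in\mathcal R_t$. Therefore $\sigma_t(p)\ge\sigma_k(D_{k/t}p)+\rho\|p\|$. As $t\to\infty$, the index $k$ runs through all large integers, and we obtain

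$$D_c\bar{\mathcal K}+\rho\mathbb B\subset\bar{\mathcal K}.\tag{16}$$

In particular, $0\in\bar{\mathcal K}$. Every normal pair of $\bar{\mathcal K}$ satisfies $p^\top D_c\xi\le p^\top\xi$ for all $c<1$, and hence $p^\top\Lambda\xi\ge0$.

*3) The limit inequality.* Fix $s\in(0,1)$ and $p\in\mathbb R^n$. Take $z_0\in\mathcal R_t$ with a strategy as in part 1. By (3), the vectors

$$p_k:=(D_t^{-1}A^{-k})^\top p=D_t^{-1}S^ke^{-(k/t)M^\top}p$$

satisfy $p_{k+1}^\top x_{k+1}=p_k^\top x_k+p_{k+1}^\top g_k$.

Divide time into blocks of length $L=\lfloor\sqrt t\rfloor$. In a block that starts at $k\le t$, we have

$$p_{k+i}=t^{-1}S^i\tilde p_k+O(L/t^2),\qquad\tilde p_k:=S^k\Pi e^{-(k/t)M^\top}p .$$

Let the disturbance play optimally in the game $v_L(\tilde p_k,q_k)$ on each block. By Lemma 4, the increment of $p_k^\top x_k$ over the block is at least

$$\frac Lt\Big(H\big(\Pi e^{-(k/t)M^\top}p\big)-o(1)\Big).$$

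An incomplete block contributes $O(L/t)$. Summing up to $k=\lfloor st\rfloor$ and using $z_k\in\mathcal R_{t-k}$ gives

$$p^\top D_t^{-1}x_0+\int_0^sH(\Pi e^{-rM^\top}p)\,dr-o(1)\le p_k^\top x_k\le\sigma_{t-k}\big(D_{1-k/t}e^{-(k/t)M^\top}p\big).$$

The error is uniform in $z_0$ and for bounded $p$. Replacing $p$ by $\Theta^\top p$ with $\Theta\in\Gamma$ changes neither the integral nor the last expression. Taking the supremum over $z_0$ and $\Theta$, and letting $t\to\infty$, yields

$$\sigma(p)+\int_0^sH(\Pi e^{-rM^\top}p)\,dr\le\sigma\big(D_{1-s}e^{-sM^\top}p\big).$$

If $\sigma$ is differentiable at $p$, differentiation at $s=0$ gives

$$p^\top(M+\Lambda)\xi+H(\Pi p)\le0\tag{17}$$

for $\xi=\nabla\sigma(p)$. The subdifferential of a finite convex function is the closed convex hull of the limits of gradients at nearby points [18, Theorem 25.6]. Inequality (17) is jointly continuous and affine in $\xi$. It therefore holds for all $\xi\in\partial\sigma(p)$, that is, for all normal pairs of $\bar{\mathcal K}$.

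*4) Admissible approximation.* Let $\mathcal K_0$ be an $H$-admissible ellipsoid, which exists by Lemmas 4 and 2(a). For $\theta\in(0,1)$, let $\mathcal K_\theta=(1-\theta)\bar{\mathcal K}+\theta\mathcal K_0$. A maximiser of $p^\top\xi$ over $\mathcal K_\theta$ is the corresponding combination of maximisers over the two sets. By parts 2 and 3, $\mathcal K_\theta$ is $H$-admissible.

Fix $c\in(0,1)$. By (16), $D_c\bar{\mathcal K}+\frac\rho2\mathbb B\subset\mathcal K_\theta$ for small $\theta$. Lemma 2(b) gives a polynomial $H$-admissible set $\mathcal K\supset\mathcal K_\theta$, with terminal function $\tau$. It is $H_N$-admissible for large $N$, since $H_N\to H$ uniformly on the unit ball.

*5) Conclusion.* Let $\bar\tau(x)=\inf\{t>0\mid x\in D_t\bar{\mathcal K}\}$. For large $t$ and $(x,q)\in\mathcal R_t$, (15) gives $D_cD_t^{-1}x\in\mathcal K\cap\bar{\mathcal K}$. Also, $T_{\mathcal S_0}\le T_{\mathcal C}+C$ for every bounded $\mathcal C$. Hence

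$$\max\{\tau(x),\bar\tau(x)\}\le T_{\mathcal C}(z)/c+C.$$

Since $h\le\tau$, the choice $c=1/(1+\epsilon)$ proves (b).

For $\mathcal C$ as in (a), Theorem 2(b) and Lemma 1 give $T_{\mathcal C}\le\tau+C$. Furthermore, $\tau\le\bar\tau/c$, because $D_c\bar{\mathcal K}\subset\mathcal K$. As $c<1$ is arbitrary, $T_{\mathcal C}/\bar\tau\to1$.

It remains to show $\bar{\mathcal K}=\mathcal K^*$. Any $H$-admissible set lies in a polynomial one, whose terminal function $\tau'$ satisfies $T_{\mathcal C}\le\tau'+C$ by the same argument. Homogeneity gives $\bar\tau\le\tau'$. By (16), $\bar{\mathcal K}=\{\bar\tau\le1\}$, so the set lies in $\bar{\mathcal K}$. Conversely, $\mathcal K_\theta\to\bar{\mathcal K}$ as $\theta\to0$. ∎

**Remark 2.** If $A$ is diagonalisable, then $M=0$ and $\Lambda=\Pi=I$. Condition (5) then says that the support function of $\mathcal K$ lies strictly below $-H$. Thus

$$\tau^*(x)=\max_{\|p\|=1}\frac{p^\top x}{-H(p)}.$$

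We finally include a continuous input cost $\ell:\mathcal U\to[0,\ell_{\max}]$, such as fuel, for a static and recoverable system. Define

$$H_\ell(p):=\lim_{N\to\infty}\frac1N\sum_{k=1}^N\min_{u\in\mathcal U}\max_{w\in\mathcal W}\big\{\ell(u)+(S^kp)^\top g(u,w)\big\},\qquad\ell^*:=\sup_{p\in\mathcal P}H_\ell(p).$$

The limit exists by Lemma 4, applied with the accumulated cost as an extra state. Since $H\le0$, we have $0\le\ell^*\le\ell_{\max}$. For a rate $\bar\ell>\ell^*$, we extend the plant by a budget state with a virtual input,

$$s_{k+1}=s_k+\ell(u_k)-\bar\ell+u'_k,\qquad u_k'\in[0,\bar u].\tag{18}$$

**Theorem 5.** *Let Assumption 1 hold, and let (2) be static and recoverable.*

*(a) Every strategy that keeps all trajectories bounded has a worst-case long-run average cost of at least $\ell^*$.*

*(b) Fix $\bar\ell>\ell^*$, $\epsilon>0$ and a bounded set $\mathcal C$. There are constants $\bar u,C$ and a PCBF (10) for the extended system with the following property. Suppose that some strategy guarantees from $x_0$ that*

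$$x_T\in\mathcal C,\qquad\sum_{k<T}\ell(u_k)\le b,$$

*where $b\le T\ell_{\max}$. Then Algorithm 1, with $c_\alpha=0$ and $s_0=\bar\ell T-b$, guarantees for all $k\ge(1+\epsilon)T+C$ that*

$$\|x_k\|\le C,\qquad\sum_{i<k}\ell(u_i)\le b+\bar\ell(k-T)+C.$$

*Proof.* (a) Fix $p\in\mathcal P$, and let $w_k$ maximise $(S^{k+1}p)^\top g(u_k,w)$. Then

$$\sum_{k<N}\ell(u_k)+y_N(p)\ge NH_\ell(p)-o(N).$$

By (4), $y_N(p)$ is bounded. Divide by $N$ and take the supremum over $p$.

(b) Let $\bar u=\bar\ell+1+\ell_{\max}/\epsilon$. In a nonzero direction $(p,\lambda)$, the limit in Lemma 4 for the extended system equals $\lambda(H_\ell(p/\lambda)-\bar\ell)<0$ if $\lambda>0$. If $\lambda\le0$, it is at most $H(p)+\lambda(\bar u-\bar\ell)<0$. The extended system is thus recoverable, and Theorem 4(b) applies to it.

The given strategy with $u'=0$ reaches $x_T\in\mathcal C$ and $s_T\in[-T\ell_{\max},0]$. Afterwards, keep $x$ in a fixed bounded set by Theorem 2 and apply $u'=\bar u$. Within $\epsilon T+1$ further steps, $s$ lies in $[0,\bar u+\ell_{\max}]$. A fixed bounded set is therefore forced within $(1+\epsilon)T+1$ steps.

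By Theorem 4(b), $h(x_0,s_0)\le(1+\epsilon)^2T+C$. From that time on, Algorithm 1 keeps $(x_k,s_k)$ in its compact safe set. By (18),

$$\sum_{i<k}\ell(u_i)\le\bar\ell k+s_k-s_0\le b+\bar\ell(k-T)+C.$$

Rescaling $\epsilon$ completes the proof. ∎

Thus, one barrier function serves every achievable pair of deadline and cost. The pair is selected through $s_0$ alone.

## 6 Examples

### 6.1 Linear Space Rendezvous

Consider the Clohessy–Wiltshire–Hill equations with mean motion $\nu$ and radial, along-track and normal positions $r_1,r_2,r_3$:

$$\ddot r_1=3\nu^2r_1+2\nu\dot r_2,\qquad\ddot r_2=-2\nu\dot r_1,\qquad\ddot r_3=-\nu^2r_3 .$$

Every $T_s$ time units, the velocity $\dot r_i$ receives an increment $d_i=u_i+w_i$ with $|u_i|\le\bar u_i$ and $|w_i|\le\bar w_i$. We assume that $\nu T_s/\pi$ is irrational.

The eigenvalue $1$ has one Jordan block of size two, with conserved functional $\dot r_2+2\nu r_1$. The functionals $\dot r_1-\mathrm i(3\nu r_1+2\dot r_2)$ and $\dot r_3+\mathrm i\nu r_3$ rotate at the rate $\nu$. For $p\in\mathcal P$, it follows that

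$$p^\top A^kg=\beta\cos\theta_k\,d_1+(\alpha+2\beta\sin\theta_k)\,d_2+\beta'\cos\theta_k'\,d_3,$$

where $\alpha,\beta,\beta'$ are arbitrary real numbers and each phase is equidistributed. With $\mu_i=\bar u_i-\bar w_i$ and a uniformly distributed angle $\theta$,

$$-H(p)=\tfrac2\pi\mu_1|\beta|+\mu_2\,\mathbb E|\alpha+2\beta\sin\theta|+\tfrac2\pi\mu_3|\beta'|.$$

The expectation is convex and even in $\alpha$, so its minimum is $4|\beta|/\pi$, attained at $\alpha=0$. By Corollary 1, the spacecraft is recoverable if and only if

$$\bar w_2<\bar u_2,\qquad\bar w_3<\bar u_3,\qquad\bar w_1+2\bar w_2<\bar u_1+2\bar u_2 .$$

For example, without a radial thruster, radial disturbances below twice the spare along-track authority can be rejected. The same conditions hold for on-off thrusters with $u_i\in\{0,\pm\bar u_i\}$.

### 6.2 Conservatism of Linear Tubes

Nonlinear feedback is known to be able to outperform linear feedback in peak disturbance rejection [19]. The test shows that the gap for tube designs is unbounded. Consider $d$ oscillators with one real input,

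$$x_j^+=e^{\mathrm i\omega_j}x_j+u+w_j,\qquad x\in\mathbb C^d,\quad|u|\le1,\quad\|w\|\le\bar w,$$

where $\bar w>0$ and $\omega_1,\dots,\omega_d,\pi$ are rationally independent.

By equidistribution, $H(p)=\bar w\|p\|-\mathbb E|X|$, where $X=\sum_j|p_j|\cos\theta_j$ has independent uniform phases. We have $\mathbb EX^2=\|p\|^2/2$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. Hölder's inequality gives $\mathbb E|X|\ge\|p\|/\sqrt6$. Global recovery is therefore possible for $\bar w<1/\sqrt6$, in every dimension.

Now let $\mathcal E$ be a compact RPI set for a linear error feedback $\kappa$. The closed-loop matrix $A_\kappa$ is then Schur stable, and $\mathcal E\supset\sum_{k\ge0}A_\kappa^k\mathcal W$. Write $\kappa(A_\kappa^ke)=\operatorname{Re}(\zeta_k^*e)$.

Start the undisturbed error at the $j$-th unit vector. The modulus of its $j$-th coordinate tends to zero and changes by at most $|\zeta_{k,j}|$ at step $k$. Hence $\sum_k|\zeta_{k,j}|\ge1$. Summing over $j$ and using the Cauchy–Schwarz inequality gives $\sum_k\|\zeta_k\|\ge\sqrt d$.

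Thus $\kappa(\mathcal E)\supset[-\bar w\sqrt d,\bar w\sqrt d]$. For every linear $\kappa$, the tightened input set used in [2] is empty once $\bar w>1/\sqrt d$.

## 7 Conclusion

For cascades whose linear part has its spectrum on the unit circle, global robust recovery is equivalent to a family of games with scalar payoffs. With a compact internal state space, these games define a global robust PCBF of fixed horizon, and they extend any local barrier function whose domain is globally reachable. Under Assumption 2, the construction is asymptotically time-optimal, and for static systems it also attains the trade-off between time and input cost asymptotically. Bounds on the smallest safe set near the disturbance threshold, and plants in which $x$ acts back on $q$, remain open.
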